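# A Multiplier Method of Order $k^{-2}$ for Convex Optimal Control Problems with Nonsmooth Lipschitz Integrands

Claude

*Autonomous unpublished manuscript*

A multiplier method is given for minimizing the integral of a convex Lipschitz function of $d$ variables under an arbitrary closed convex coupling, such as a linear system equation. If the problem has a solution with a known pointwise bound, the duality gap after $k$ steps is $O(d/k^2)$, uniformly in the coupling and in the mesh. Neither smoothness nor strong convexity is required. Up to logarithms and powers of $d$, this order is attained from primal evaluations of the integrand alone, and also from dual evaluations alone. For general couplings and $d\ge 68$, no method based on such evaluations has an order higher than $2+136/d$.

## INTRODUCTION

A convex optimal control problem consists of two parts which are simple when taken separately. The integrand acts on a few variables at each instant, and the system equation couples the instants linearly. Outrata and Kříž [19] proposed two dual approaches for such problems, a method of multipliers and a nonsmooth maximization of the Fenchel dual in a Hilbert space. They ended by asking whether primal or dual techniques are preferable, and which method fits the structure of the problem best.

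For nonsmooth integrands the known guarantees are of three kinds. Subgradient methods have an error of order $k^{-1/2}$ after $k$ steps (cf. [2]). Smoothing [16] and splitting methods [6], [9] have the order $k^{-1}$; for splitting in optimal control see [5]. This order is the best possible for sums of general Lipschitz convex functions given by their proximal mappings [21], and acceleration to $k^{-2}$ has relied on smoothness or strong convexity [6]. Finally, interior-point methods [17] and the cutting-plane method of [7] depend only logarithmically on the accuracy, but their bounds grow with the number of mesh points.

We show that the integral form of the criterion is by itself enough for the order $k^{-2}$, independently of the mesh. The method of Sec. 2 is the Peaceman–Rachford scheme [13] with two changes. The pointwise minimization is replaced by a pointwise centring, and the penalty at each instant is a running mean of inverse square roots of local covariance matrices. For a linear differential system with a quadratic terminal cost, each intermediate problem is an ordinary linear-quadratic problem. The integrand is assumed to be Lipschitz. Hard pointwise constraints are treated with the order $k^{-2}$ if a bounded multiplier exists, and with the order $k^{-1}$ for the residual and the excess cost otherwise.

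In Sec. 3 we count evaluations of the integrand and obtain a worst-case answer to the question of [19]. For fixed $d$, about $\varepsilon^{-1/2}$ evaluations of either the primal or the dual integrand give the accuracy $\varepsilon$. For general convex couplings and $d\ge68$, at least $c\,\varepsilon^{-1/2+34/d}$ are needed, even if both kinds are combined.

The closest earlier results known to us concern flows in graphs with $N$ edges of unit capacity. The weighted interior-point methods of [1], [11] reach an error of about $N^{-2/3}$ per edge in about $N^{1/3}$ steps. This is the same relation between error and steps, obtained for particular linear programs by means of non-quadratic subproblems. Barriers have been combined with splitting in [12], [20]. Our centring uses the entropic barrier [3], and its implementation uses shallow cuts [8]. The lower bound uses the idea of hiding a chain behind a fixed function [4], [15], together with the polynomial designs of [18].

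The notation is as follows. $|\cdot|$ is the Euclidean norm, $|x|_R^2=\langle Rx,x\rangle$ for a symmetric positive semidefinite matrix $R$, $\preceq$ is the order of symmetric matrices, $\delta(\cdot\mid\mathcal M)$ is the indicator function of $\mathcal M$, and $\mathsf E$ is the expectation. The letters $c,C$ denote positive absolute constants. We put $Z=\{x\in R^d : |x|\le2\}$, and conjugates are always taken over this ball:
$$f^*(p)=\max_{x\in Z}\,[\langle p,x\rangle-f(x)].$$

## 1. PROBLEM FORMULATION

Let $\Omega$ be a measure space of finite total mass $T>0$, for example the interval $[0,T]$ or a finite grid. We study the following problem.

**Basic problem (BP):**
$$J(z)=\int_\Omega f(t,z(t))\,dt+h(z)\to\inf\qquad\text{subj. to}\quad z\in L_2[\Omega,R^d].$$

For given $G,D>0$ we assume that

(i) $f(t,\cdot)$ is convex and $G$-Lipschitz on $R^d$, and $f(\cdot,x)$ is integrable for each $x$;

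(ii) $h$ is a proper convex lower semicontinuous functional;

(iii) $h$ is finite at some $z$ with $\|z\|_\infty\le D$.

In a control problem $z=(x,u)$, and $h$ is the indicator function of
$$\mathcal M=\{(x,u) : x=\Pi u+y_0,\ u\in\omega\},$$
possibly with a terminal cost added. Here $\Pi$ is a continuous linear operator and $\omega$ is closed and convex. Nothing more is required of them, and $f$ need not be regular in $t$.

We denote
$$v=\inf\{J(z) : \|z\|_\infty\le D\}.$$
This is the optimal value whenever BP has a solution bounded by $D$. The corresponding Fenchel dual objective, defined for integrable $q$, is
$$g(q)=\int_\Omega\min_{|x|\le D}\,[f(t,x)-\langle q(t),x\rangle]\,dt+\inf_{z\in L_\infty}\Big[h(z)+\int_\Omega\langle q,z\rangle\,dt\Big].\tag{1}$$
Clearly $g(q)\le v$.

Replacing $f(t,x)$, $h(z)$ and $dt$ by $f(t,Dx)/(GD)$, $h(Dz)/(GDT)$ and $dt/T$, we may suppose that $G=D=T=1$. All methods and proofs are written in this normalization.

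## 2. A MULTIPLIER METHOD WITH AVERAGED PENALTY MATRICES

We first consider a single instant and omit $t$.

**Definition.** Let $f$ be convex and continuous on $Z$, and let $\mu>0$, $\vartheta\ge1$. A triple $(\bar z,\bar p,S)$, with $S$ symmetric positive definite, is a *$(\mu,\vartheta)$-centre* of $f$ if the ellipsoid $\mathcal E=\{x : |S^{-1}(x-\bar z)|\le1\}$ lies in $Z$ and some affine function $\ell$ with gradient $\bar p$ satisfies
$$f(x)-\ell(x)\ge\mu\,|S^{-1}(x-\bar z)|\quad\text{on }Z,\qquad f(x)-\ell(x)\le\vartheta\mu\quad\text{on }\mathcal E.\tag{2}$$

We shall use these known facts on log-concave densities. They are preserved by surjective affine maps (cf. [14]). For a nonnegative random variable with such a density, the standard deviation does not exceed the mean [10]. If a real variable $Y$ has a log-concave density, mean $0$ and variance $1$, then its density is at most $1$, and $Y\ge0$ with probability at least $1/e$ [14, Lemmas 5.4, 5.5].

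**Theorem 2.1.** *Let $f$ be convex and continuous on $Z$, let $\mu>0$, $a\in R^d$, and let $R$ be positive definite. Let $\bar p$ attain the minimum in*
$$W_\mu(f)=\min_p\Big[\mu\log\int_Ze^{(\langle p,x\rangle-f(x))/\mu}\,dx+\tfrac12|a-p|^2_{R^{-1}}\Big].\tag{3}$$
*Put $V(x)=(f(x)+f^*(\bar p)-\langle\bar p,x\rangle)/\mu$. Let $X$ have the density proportional to $e^{-V}$ on $Z$, with mean $\bar z$ and covariance matrix $S^2$. Then $R\bar z+\bar p=a$,*
$$\mathsf EV(X)\le d,\qquad V(x)\ge|S^{-1}(x-\bar z)|-d-1\quad\text{on }Z,\tag{4}$$
*and $(\bar z,\bar p,S)$ is a $(\mu,3d+3)$-centre of $f$.*

*Proof.* The function minimized in (3) is smooth and strongly convex. Its gradient at $\bar p$ is $\bar z-R^{-1}(a-\bar p)$, whence $R\bar z+\bar p=a$. Note that $\min_ZV=0$.

Fix $x\in Z$ and a smooth function $\phi\ge0$. For $0\le\tau<1$ the map $\xi\mapsto\xi+\tau(x-\xi)$ sends $Z$ into itself. By the convexity of $V$,
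$$\mathsf E\phi(X)\ge(1-\tau)^d\,\mathsf E\big[\phi(X+\tau(x-X))\,e^{-\tau(V(x)-V(X))}\big].$$
Equality holds at $\tau=0$, and differentiation there gives
$$\mathsf E\langle\nabla\phi(X),x-X\rangle+\mathsf E[\phi(X)V(X)]\le(d+V(x))\,\mathsf E\phi(X).\tag{5}$$
The choice $\phi=1$, with $x$ a minimizer of $V$, proves the first part of (4). Next let $Y(\xi)=\langle e,S^{-1}(\xi-\bar z)\rangle$ for a unit vector $e$, and take $\phi=(1+Y)^2$. Since $Y(X)$ has mean $0$ and variance $1$, (5) yields $2Y(x)-2\le2(d+V(x))$. Maximizing over $e$ proves the second part.

For the upper estimate in (2), let $U$ be the sum of $V(X)$ and an independent standard exponential variable. The pair $(X,U)$ has a log-concave density, proportional to $e^{-u}$ on the epigraph of $V$, and $\mathsf EU\le d+1$. For $s\in R^d$ put
$$b(s)=\max_{x\in Z}\,[\langle s,x-\bar z\rangle-V(x)],\qquad U'=U+b(s)-\langle s,X-\bar z\rangle.$$
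Both $U$ and $U'$ are nonnegative and have log-concave densities. The standard deviation of $U-U'$ is $|Ss|$, so
$$|Ss|\le\mathsf EU+\mathsf EU'\le2d+2+b(s).$$
Extend $V$ by $+\infty$ outside $Z$. For $x\in\mathcal E$, biconjugation gives
$$V(x)=\sup_s\,[\langle s,x-\bar z\rangle-b(s)]\le2d+2.$$
Thus $\mathcal E\subset Z$, and (2) holds with $\ell(x)=\langle\bar p,x\rangle-f^*(\bar p)-(d+1)\mu$ and $\vartheta=3d+3$. □

**Remark.** The minimizer in (3) is unique. Hence this centre is measurable in $t$ whenever $f$, $a$ and $R$ are.

We now state the method. Fix $\vartheta\ge1$, put $m=\lfloor6\sqrt\vartheta\rfloor$, and start from $y_m=q_m=0$, $R_m=I$. The steps are numbered $j=m+1,m+2,\dots$

*$j$-th step:*

1) For almost every $t$ choose, measurably in $t$, a $(36/j^2,\vartheta)$-centre $(z_j,p_j,S_j)$ of $f(t,\cdot)$ such that
$$p_j=q_{j-1}+R_{j-1}(y_{j-1}-z_j).\tag{6}$$

2) Update the penalty matrix by
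$$R_j=\frac{j-1}{j+1}\,R_{j-1}+\frac2{j+1}\,Q_j,\qquad Q_j=\frac6j\,S_j^{-1}.\tag{7}$$

3) Let $y_j$ solve the intermediate problem
$$h(y)+\int_\Omega\Big[\langle p_j,y\rangle+\tfrac12|y-z_j|^2_{R_j}\Big]dt\to\inf,\tag{8}$$
and set
$$q_j=p_j+R_j(y_j-z_j).\tag{9}$$

Let $w_j=j(j+1)$. After $k$ steps put $c_j=2w_j$ for $m<j<m+k$, and $c_{m+k}=w_{m+k}$. The output is
$$\hat y=\frac{\sum c_jy_j}{\sum c_j},\qquad\hat q=\frac{\sum c_jq_j}{\sum c_j}.$$

**Theorem 2.2.** *Under (i)–(iii), for any choice of centres in step 1), the problems (8) are uniquely solvable. After $k\ge1$ steps we have, in the original units,*
$$J(\hat y)-v\le J(\hat y)-g(\hat q)\le\frac{108\,\vartheta\,GDT}{k^2}.\tag{10}$$
*With the centres of Theorem 2.1, the right-hand side is $324(d+1)GDT/k^2$.*

Two lemmas precede the proof. For fixed $z,p\in R^d$ with $|z|,|p|\le1$ we write
$$E_R(z',p')=|z-z'|^2_R+|p-p'|^2_{R^{-1}},\qquad\pi(z',p')=\langle z-z',p-p'\rangle,$$
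and $\gamma=f(z)+f^*(p)-\langle z,p\rangle$. Since $f$ is $1$-Lipschitz,
$$0\le f(x)+f^*(p)-\langle x,p\rangle\le2(2+|x|)\qquad\text{for }x\in Z.\tag{11}$$

The first lemma is the source of the acceleration. Ordinary regularization gives a function and its conjugate a modulus of strong convexity $\sqrt\mu$ at the price of an error of the same order. At a centre, and in a suitable metric, the price is only of order $\mu$.

**Lemma 2.1.** *Let $(\bar z,\bar p,S)$ be a $(\mu,\vartheta)$-centre of a convex $1$-Lipschitz function $f$, with $\vartheta\mu\le1$. Put $Q=\sqrt\mu\,S^{-1}$. Then for all $|z|,|p|\le1$,*
$$\sqrt\mu\;E_Q(\bar z,\bar p)\le12\,[\pi(\bar z,\bar p)+\gamma+\vartheta\mu].\tag{12}$$

*Proof.* Put
$$\alpha=f(z)-\ell(z),\qquad\beta=f^*(p)+\ell(\bar z)-\langle p,\bar z\rangle+\vartheta\mu.$$
Then $\alpha+\beta$ equals the bracket in (12). By (2),
$$\alpha\ge\mu|S^{-1}(z-\bar z)|.$$
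For $x\in\mathcal E$ we have $f^*(p)\ge\langle p,x\rangle-\ell(x)-\vartheta\mu$, and maximization over $\mathcal E$ gives
$$\beta\ge|S(p-\bar p)|.$$
Since $\ell(\bar z)\le f(\bar z)$, (11) shows that $\beta\le9$.

If $\bar p\ne0$, the point $x=z+\bar p/|\bar p|$ lies in $Z$, and $0\le f(x)-\ell(x)\le\alpha+1-|\bar p|$. Hence in all cases $|p-\bar p|\le2+\alpha$. Also $|z-\bar z|\le3$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\sqrt\mu\,E_Q(\bar z,\bar p)&=\mu\langle z-\bar z,S^{-1}(z-\bar z)\rangle+\langle p-\bar p,S(p-\bar p)\rangle\\&\le3\alpha+(2+\alpha)\beta\le12\alpha+2\beta\le12(\alpha+\beta).\qquad\square\end{aligned}$$

The lemma applies at every step, because $36\vartheta/j^2\le1$ for $j>m$. Moreover, (7) and the operator convexity of the matrix inverse give
$$w_jR_j=w_{j-1}R_{j-1}+2jQ_j,\qquad w_jR_j^{-1}\preceq w_{j-1}R_{j-1}^{-1}+2jQ_j^{-1}.\tag{13}$$

**Lemma 2.2.** *Each problem (8) has a unique solution. The functions $R_j$, $|y_j|^2_{R_j}$ and $|q_j|^2_{R_j^{-1}}$ are integrable, and for $j>m$*
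$$h(y_j)+\int\langle q_j,y_j\rangle\,dt\le h(z)+\int\langle q_j,z\rangle\,dt\qquad\text{for all }z\in L_\infty.\tag{14}$$

*Proof.* The integrability is clear for $j=m$. Suppose it holds for $j-1$. As $|z_j|\le2$, (6) shows that $|p_j|^2_{R_{j-1}^{-1}}$ is integrable. Then so is $|p_j|$, by the Cauchy–Schwarz inequality.

Apply (12) with $p=0$ and with $z$ equal to each coordinate vector and its negative. The right-hand sides are integrable, and therefore so are $\operatorname{tr}Q_j$ and $|p_j|^2_{Q_j^{-1}}$. By (13), $R_j$ and $|p_j|^2_{R_j^{-1}}$ are integrable.

Since $\mathcal E\subset Z$, we have $S_j\preceq2I$, and induction in (7) gives $R_j\succeq(3/j)I$. Thus the Hilbert space with the squared norm $\int|y|^2_{R_j}dt$ contains $L_\infty$ and is continuously embedded in $L_2$. On this space the objective in (8) is proper, lower semicontinuous and strongly convex; outside it the objective is $+\infty$. So there is a unique minimizer, and its optimality condition implies (14). The assertion about $q_j$ follows from (9). □

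*Proof of Theorem 2.2.* Fix $t$ and $|z|,|p|\le1$. Write
$$e_j=E_{R_j}(y_j,q_j),\qquad\pi_j=\pi(z_j,p_j),\qquad\pi_j'=\pi(y_j,q_j).$$
We use the identity
$$E_R(z',p')\pm2\pi(z',p')=|R(z-z')\pm(p-p')|^2_{R^{-1}}.$$
By (6) and (9), respectively, it gives
$$E_{R_{j-1}}(z_j,p_j)+2\pi_j=e_{j-1}+2\pi_{j-1}',\qquad E_{R_j}(z_j,p_j)-2\pi_j=e_j-2\pi_j'.\tag{15}$$
From (13), and from (12) with $\sqrt\mu=6/j$, we obtain
$$w_jE_{R_j}(z_j,p_j)\le w_{j-1}E_{R_{j-1}}(z_j,p_j)+4j^2(\pi_j+\gamma)+144\vartheta.$$
Substitute (15). Since $2(w_j+w_{j-1})=4j^2$, the terms containing $\pi_j$ cancel, and
$$w_je_j-w_{j-1}e_{j-1}\le2w_j(\pi_j'+\gamma)+2w_{j-1}(\pi_{j-1}'+\gamma)+144\vartheta.$$

We sum over the $k$ steps. Here $e_{m+k}\ge0$ and $e_m+2\pi_m'=|z+p|^2\le4$, while $\gamma\le6$ by (11). Therefore
$$\sum c_j(\pi_j'+\gamma)\ge-8w_m-72\vartheta k.$$
We have $w_m\le42\vartheta$ and, because $m\ge6$,
$$\sum c_j=2\sum_{i=1}^k(m+i)^2-w_m\ge\tfrac23k^3+12k^2.$$
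With $\bar c_j=c_j/\sum c_i$ it follows that $\sum\bar c_j(\pi_j'+\gamma)\ge-108\vartheta/k^2$. Written out, this is
$$\langle\hat y,p\rangle-f^*(p)\le f(z)-\langle\hat q,z\rangle+\sum\bar c_j\langle q_j,y_j\rangle+108\vartheta/k^2.$$

Take for $p$ a subgradient of $f$ at $\hat y$. Then $|p|\le1$, and the left-hand side is at least $f(\hat y)$. Minimizing over $z$, we get for almost every $t$
$$f(t,\hat y)\le\min_{|x|\le1}\,[f(t,x)-\langle\hat q,x\rangle]+\sum\bar c_j\langle q_j,y_j\rangle+108\vartheta/k^2.\tag{16}$$
By (14) and the convexity of $h$,
$$h(\hat y)+\sum\bar c_j\int\langle q_j,y_j\rangle\,dt\le\inf_{z\in L_\infty}\Big[h(z)+\int\langle\hat q,z\rangle\,dt\Big].$$
Adding this to the integral of (16) proves (10). □

Pointwise control and state constraints can be kept out of the intermediate problems. Let $\psi$ be a normal convex integrand, equal to $+\infty$ where these constraints fail. Assume that $\operatorname{dom}\psi(t,\cdot)$ is nonempty and lies in the ball $|x|\le D$, and that $0\le\psi\le K$ on it. Let $\mathcal M\subset L_2$ be closed and convex, and assume feasibility:
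$$v_0=\inf_{z\in\mathcal M}\Psi(z)<\infty,\qquad\Psi(z)=\int\psi(t,z(t))\,dt.$$
Choose $G>0$ and run the method, with the centres of Theorem 2.1, on
$$f(t,y)=\min_x\,[\psi(t,x)+G|y-x|],\qquad h=\delta(\cdot\mid\mathcal M).$$
Let $\tilde z(t)$ be a measurable minimizer in this formula for $y=\hat y(t)$. Then $\hat y\in\mathcal M$, and $\tilde z$ satisfies the pointwise constraints.

**Corollary 2.2.1.** *Under these assumptions put $\Delta=324(d+1)DT/k^2$. Without any constraint qualification,*
$$\Psi(\tilde z)\le v_0+G\Delta,\qquad\|\tilde z-\hat y\|_{L_1}\le KT/G+\Delta.$$
*For $G=k$ both the excess cost and the residual are thus $O(1/k)$. Suppose in addition that there is a multiplier $p^*$ with $\|p^*\|_\infty\le G/2$, in the sense that $\Psi(z)+\int\langle p^*,y-z\rangle\,dt\ge v_0$ for all $z\in L_2$ and $y\in\mathcal M$. Then*
$$|\Psi(\tilde z)-v_0|\le G\Delta,\qquad\|\tilde z-\hat y\|_{L_1}\le2\Delta.$$

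*Proof.* Assumptions (i)–(iii) hold, and $v\le v_0$ because $f\le\psi$. By (10),
$$\Psi(\tilde z)+G\|\tilde z-\hat y\|_{L_1}\le v_0+G\Delta.$$
The first assertion follows from $\Psi\ge0$ and $v_0\le KT$. The second follows from $\Psi(\tilde z)\ge v_0-\frac G2\|\tilde z-\hat y\|_{L_1}$. □

**Example.** Let $h$ consist of the system $\dot x=Ax+Bu$, $x(0)=x_0$, and a convex quadratic terminal cost $\varphi$. Then (8) reads
$$\varphi(x(T))+\int_0^T\Big[\langle p_j,(x,u)\rangle+\tfrac12|(x,u)-z_j|^2_{R_j}\Big]dt\to\inf,$$
subject to the system equation only. It is solved by one Riccati equation and the associated linear equations.

For a discrete example, minimize $\sum_{i=1}^N|z^i|$ over an affine subspace of $R^N$, and suppose that some solution has all coordinates bounded by $D$. Here $d=1$. The integrals in (3) are elementary, each centre is found from one monotone scalar equation, and (8) is a least-squares problem with diagonal weights. After $k$ such problems the error per coordinate is at most $648D/k^2$, whatever $N$ and the subspace are.

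## 3. PRIMAL AND DUAL EVALUATIONS OF THE INTEGRAND

We now suppose that $h$ is known, while $f$ is available only through *sweeps*. In a sweep the method submits one query for each $t$, measurably in $t$, and receives all the answers together. There are three kinds.

- A *primal sweep* at $x(\cdot)$ returns $f(t,x(t))$ and a subgradient there.
- A *dual sweep* at $p(\cdot)$ returns $f^*(t,p(t))$ and a point of $Z$ at which the maximum is attained.
- An *augmented sweep* does the same for $f(t,x)+\frac12|x|^2_{R(t)}$, with positive semidefinite matrices $R(t)$ chosen by the method.

The dual sweep is the kind of operation on which the second approach of [19] rests. If an answer is not unique, the method must accept any valid measurable choice. Only sweeps are counted, and $G=D=T=1$ throughout this section.

**Theorem 3.1.** *Assume (i)–(iii), and let $0<\varepsilon\le1$. A pair $\hat y,\hat q$ with $J(\hat y)-g(\hat q)\le\varepsilon$ can be found deterministically by at most*
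$$Cd^3\varepsilon^{-1/2}\log(2/\varepsilon)$$
*primal sweeps. It can also be found by at most $Cd^4\varepsilon^{-1/2}\log^2(2/\varepsilon)$ dual sweeps.*

The centre of Theorem 2.1 depends on all values of $f$, so a substitute is needed.

**Lemma 3.1.** *Let $f$ be convex and $1$-Lipschitz, $\vartheta=140d^{3/2}$ and $0<\mu\le1/\vartheta$. For any $a$ and any positive definite $R$, a $(\mu,\vartheta)$-centre with $R\bar z+\bar p=a$ can be found by $Cd^2\log(d+1)\log(1/\mu)$ primal queries, or by $Cd^3\log(d+1)\log^2(1/\mu)$ dual queries.*

*Proof.* Put $\lambda_0=10\sqrt d\,\mu<1$. By a *cut at* $x\in Z$ we mean a $1$-Lipschitz affine function $\ell_x$ with $\ell_x\le f$ on $Z$ and $\ell_x(x)\ge f(x)-\lambda_0$.

One primal query gives a cut. To get one from dual queries, maximize the concave $4$-Lipschitz function $p\mapsto\langle p,x\rangle-f^*(p)$ over $|p|\le1$. Its maximum is $f(x)$, and each dual query gives a value and a supergradient. After $n$ queries the centre-of-gravity method has an error of at most $8(1-1/e)^{n/d}$ [2, Theorem 2.1]. So $Cd\log(1/\mu)$ dual queries give a cut $\langle p,\cdot\rangle-f^*(p)$. It remains to count cuts.

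*The procedure.* We keep a model $\chi\le f$ on $Z$, initially a cut at $0$. A parameter $\lambda$ runs downwards through the values $2^i\lambda_0$, from the smallest one that is at least $1$ to $\lambda_0$.

For the current $\chi$ and $\lambda$, form $\bar z,\bar p,S,V,X$ as in Theorem 2.1; this needs no queries. Put $\ell_0=\langle\bar p,\cdot\rangle-\chi^*(\bar p)$, so that $V=(\chi-\ell_0)/\lambda$. Obtain cuts at the $2d$ points $\bar z\pm Se/10$, where $e$ runs through the coordinate vectors. These points lie in $Z$. If
$$\ell_x(x)-\ell_0(x)\ge11d\lambda\tag{17}$$
at one of them, replace $\chi$ by $\max(\chi,\ell_x)$ and repeat. Otherwise the current value of $\lambda$ is finished.

*The result.* When a value is finished, $f-\ell_0\le12d\lambda$ on the convex hull of the $2d$ points. This hull contains
$$\mathcal E'=\{x : |S^{-1}(x-\bar z)|\le1/(10\sqrt d)\}.$$
With $\ell=\ell_0-(d+1)\lambda$ we therefore have, using (4),
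$$\chi-\ell\ge\lambda|S^{-1}(x-\bar z)|\quad\text{on }Z,\qquad f-\ell\le14d\lambda\quad\text{on }\mathcal E'.\tag{18}$$
For $\lambda=\lambda_0$ this shows that $(\bar z,\bar p,S/(10\sqrt d))$ is the required centre.

*The number of repetitions.* Suppose (17) holds. Then $\ell_x-\ell_0\ge11d\lambda$ on a half-space whose boundary contains $x$. Since $|S^{-1}(x-\bar z)|=1/10$, the facts quoted in Sec. 2 show that $X$ lies in this half-space with probability at least $1/e-1/10$. By (4), $V(X)>10d$ with probability at most $1/10$.

Thus the update raises $\chi$ by at least $\lambda$ on a set of probability greater than $1/6$. The integral in (3) at $\bar p$ is multiplied by at most $1-(1-1/e)/6<0.9$, so $W_\lambda(\chi)$ decreases by at least $\lambda/10$. As $W_\lambda(\chi)\ge W_\lambda(f)$ always, it suffices to bound $W_\lambda(\chi)-W_\lambda(f)$ at the moment when the value $\lambda$ is started.

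For the first value, $0\le f-\chi\le5$ on $Z$, and the difference is at most $5\lambda$. For any later value, (18) is available with $2\lambda$ in place of $\lambda$. With the data of that relation put
$$b=\langle\bar p,\bar z\rangle-\ell(\bar z)+\tfrac12|a-\bar p|^2_{R^{-1}},$$
and let $\nu$ be the volume of $\{x : |S^{-1}x|\le1\}$. Taking $p=\bar p$ in (3) gives
$$W_\lambda(\chi)\le b+\lambda\log\int_{R^d}e^{-2|S^{-1}x|}dx=b+\lambda\log(d!\,2^{-d}\nu).$$
For $f$, restrict the integral in (3) to $\mathcal E'$ and apply Jensen's inequality. The function $\langle p,\bar z\rangle+\frac12|a-p|^2_{R^{-1}}$ is minimal at $\bar p$, because $R\bar z+\bar p=a$. Hence
$$W_\lambda(f)\ge b-28d\lambda+\lambda\log\big((10\sqrt d)^{-d}\nu\big).$$
The difference is at most $C\lambda d\log(d+1)$. Each of the at most $C\log(1/\mu)$ values of $\lambda$ thus needs at most $Cd^2\log(d+1)$ cuts. □

*Proof of Theorem 3.1.* Apply Theorem 2.2 with $\vartheta=140d^{3/2}$ and $k=\lceil(108\vartheta/\varepsilon)^{1/2}\rceil\le Cd^{3/4}\varepsilon^{-1/2}$. In every step $\log(1/\mu)\le C\log(2d/\varepsilon)$. The bounds of Lemma 3.1 do not depend on $a$ or $R$, so its procedure can be run at all $t$ simultaneously. It is measurable when ties are broken in a fixed order. Multiplying the bounds, and absorbing the powers of $\log(d+1)$ into $d^{1/4}$, completes the proof. □

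For large $d$ the exponent cannot be essentially improved.

**Theorem 3.2.** *Let $d\ge68$ and $k\ge1$.*

*(a) There are a uniform grid $\Omega$ with at most $Ck^5$ nodes and a polytope $\mathcal M\subset\{\|z\|_\infty\le1\}$ with the following property. For $h=\delta(\cdot\mid\mathcal M)$ and any randomized method making $k$ sweeps of the three kinds, there is an integrand satisfying (i), with a rule for the answers, such that the output $z$ satisfies*
$$J(z)-v\ge c\,k^{-2-136/d}$$
*with probability at least $1/2$.*

*(b) For deterministic methods the same bound holds on $\Omega=[0,1]$, with a suitable closed convex set $\mathcal M\subset\{\|z\|_\infty\le1\}$.*

We first construct the problems. Put
$$L=k+1,\qquad n=\lfloor(d-1)/2\rfloor,\qquad\xi=16/(n-1).$$
Then $\xi\le34/d\le1/2$. By Bertrand's postulate there is a prime $P$ with
$$(384L)^{1/(1-\xi)}\le P\le2\,(384L)^{1/(1-\xi)}.\tag{19}$$
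The $P^4$ polynomials of degree at most $3$ over the field $F_P$ will be called *letters*.

Let $\rho=P^{-\xi/4}$ and $\kappa=\rho^2/16$. By comparison of volumes, a maximal $\rho$-separated subset of the unit ball of $R^{n-1}$ has at least $\rho^{-(n-1)}=P^4$ points. Lifting them to a hemisphere, we assign to the letters $a$ unit vectors $e_a\in R^n$ with mutual distances at least $\rho$. The cones
$$C_a=\{x\in R^n : \langle e_a,x\rangle>(1-2\kappa)|x|\}$$
are disjoint, since every unit vector of $C_a$ is at a distance less than $\rho/2$ from $e_a$.

Write the points of $R^d$ as $(x,y,r)\in R^n\times R^n\times R$. If one coordinate remains, the functions below do not depend on it and the points below have it equal to zero. Define
$$f_0=\max\{0,\ |x|-r,\ |y|-r\},\qquad\ell_{ab}=\langle e_a,x\rangle-r+\kappa\,(r-\langle e_b,y\rangle).$$
Both functions are $\sqrt2$-Lipschitz, and
$$\ell_{ab}\le(1-2\kappa)(|x|-r)+\kappa(|y|-r)\le f_0\qquad\text{if }x\notin C_a.\tag{20}$$

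The grid is $\Omega=\{1,\dots,L\}\times F_P\times F_P$. It has $N=LP^2$ nodes, each of mass $1/N$, and the first coordinate of a node is its *level*. A *word* is a sequence of letters $\sigma=(\sigma_0,\dots,\sigma_L)$ with $\sigma_0=0$. At level $i$ the word *uses* the $P$ nodes $(i,s,\sigma_{i-1}(s))$, $s\in F_P$. At these nodes put
$$z^\sigma=\tfrac12(e_{\sigma_{i-1}},e_{\sigma_i},1),\qquad f^\sigma=\tfrac12\max\{f_0,\ell_{\sigma_{i-1}\sigma_i}\}.$$
At all other nodes put $z^\sigma=0$ and $f^\sigma=\frac12f_0$.

Let $\mathcal M$ be the convex hull of all the $z^\sigma$, and let $J^\sigma$ be the objective with the integrand $f^\sigma$. Assumptions (i)–(iii) hold. Since $J^\sigma\ge0$ and $J^\sigma(z^\sigma)=0$, we have $v=0$.

**Lemma 3.2.** *For every $z$ there is at most one word $\sigma$ with $J^\sigma(z)<3/(4P^2)$.*

*Proof.* We may suppose that $z\in\mathcal M$. We have $J^\sigma\ge\Lambda$, where the linear functional $\Lambda(z)$ is $1/(2N)$ times the sum of $\ell_{\sigma_{i-1}\sigma_i}(z(t))$ over the nodes $t$ used by $\sigma$. For a word $\tau\ne\sigma$, consider the contribution of level $i$ to $4N\Lambda(z^\tau)$.

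If $\tau_{i-1}=\sigma_{i-1}$, the contribution is $P\kappa(1-\langle e_{\sigma_i},e_{\tau_i}\rangle)\ge0$. At the first index $i$ where the words differ, it is at least
$$P\kappa\rho^2/2=P^{1-\xi}/32\ge12L.$$
If $\tau_{i-1}\ne\sigma_{i-1}$, the two polynomials agree in at most three points. Each common node contributes at least $-2$, so the level contributes at least $-6$.

Hence $\Lambda(z^\tau)\ge6L/(4N)=3/(2P^2)$, whereas $\Lambda(z^\sigma)=0$. Fix one representation $z=\sum\theta_\tau z^\tau$ as a convex combination. Then $J^\sigma(z)\ge3(1-\theta_\sigma)/(2P^2)$ for every $\sigma$, and at most one weight exceeds $1/2$. □

*Proof of Theorem 3.2.* Fix a Borel rule giving an answer to every query for the function $\frac12f_0$, and call it the *reference answer*. The *probe* of a query is the queried point in the primal case, and the reference maximizer in the other two cases. We say that the query *names* the letter $a$ if the $x$-component of its probe lies in $C_a$. A query names at most one letter.

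Suppose that a query at level $i$ does not name $\sigma_{i-1}$. By (20), $f^\sigma=\frac12f_0$ at its probe, while $f^\sigma\ge\frac12f_0$ everywhere. So the reference answer is valid for $f^\sigma$, and we return it. All other queries are answered by a fixed valid Borel rule. The answers at level $i$ then depend on $\sigma$ only through $\sigma_{i-1}$ and $\sigma_i$.

(a) Choose $\sigma_1,\dots,\sigma_L$ independently and uniformly, and fix the random choices of the method. Consider an auxiliary run in which the $s$-th sweep receives the true answers at the levels $i\le s$ and the reference answers at the levels $i>s$. The method is continued arbitrarily if these answers become inconsistent.

In the auxiliary run the queries of the $s$-th sweep depend only on $\sigma_0,\dots,\sigma_{s-1}$. Such a query at a level $i>s$ therefore names $\sigma_{i-1}$ with probability at most $P^{-4}$. If this never happens, the auxiliary run coincides with the true one. So the two runs differ with probability at most $kN/P^4$.

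The auxiliary output does not depend on $\sigma_L$. By Lemma 3.2, its error is below $3/(4P^2)$ with probability at most $P^{-4}$. For the true output this probability is thus at most
$$(kN+1)/P^4\le L^2/P^2<1/2.$$
By averaging, the same bound holds for the randomized method and some fixed word. Finally, (19) and $1/(1-\xi)\le1+2\xi\le2$ give $N\le Ck^5$ and
$$3/(4P^2)\ge c\,k^{-2-4\xi}\ge c\,k^{-2-136/d}.$$

(b) For each $t\in[0,1/N)$, regard the points $t+l/N$, $0\le l<N$, as a copy of the grid. Let the new set $\mathcal M$ consist of the measurable functions whose restriction to almost every copy lies in the above polytope.

We build one word for each copy. After receiving the queries of the $s$-th sweep, let $\sigma_s$ be the first letter not yet named in that copy. It exists because $kN<P^4$. Answer as in the auxiliary run. By the choice of the letters, all these answers are valid for the final word.

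When the output is announced, let $\sigma_L$ be the first letter for which its error in that copy is at least $3/(4P^2)$. Such a letter exists by Lemma 3.2. All choices are measurable in $t$, and the resulting problem has $v=0$. Integration over the copies proves the bound. □

## 4. CONCLUSION

For convex problems with a Lipschitz integrand and a bounded solution, nonsmoothness does not restrict multiplier methods to the order $k^{-1}$. A penalty matrix adapted separately at each instant gives the order $k^{-2}$, with an explicit constant that is independent of the dynamics and of the mesh. In the worst case over general couplings, primal and dual evaluations are equally effective: for both, the best order tends to $2$ as $d\to\infty$.

The results have three limitations.

1. The lower bound uses a specially constructed convex coupling. It does not exclude faster methods when the only coupling is a differential equation of fixed dimension, or when $d$ is small.
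2. For hard constraints the order $k^{-2}$ was proved under the existence of a bounded multiplier. When the multiplier of a state constraint is only a measure, just the first part of Corollary 2.2.1 applies.
3. We have counted intermediate problems and sweeps, but not the arithmetic of the $d$-dimensional centring. The constants have not been optimized, and no numerical tests have been made.
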